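# Sharp Convergence Rates for Practical Muon

Claude

*Autonomous unpublished manuscript*

## Abstract

Wang et al. (2026) proved that Muon with practical Newton–Schulz iterations and decoupled weight decay converges at rate $\mathcal O(T^{-1/4})$ on stochastic nonconvex problems. Their bound exceeds that of SGD by a factor of order $K=\min\{A,\frac54\sqrt r\}$. Here $r$ is the smaller matrix dimension, and $A=3.4445^J$ is the slope at zero of $J$ Newton–Schulz steps. For $J=5$, this factor grows like $\sqrt r$ until $r\approx1.5\times10^5$.

We remove this factor under the same assumptions. With a suitable normalization floor, the same algorithm attains the optimal rate with leading constant $11$, for every $r$ and $J$, and with weight decay of the largest possible order. The rate also holds with failure probability exponentially small in $T^{1/4}$, although the noise only has finite variance.

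When the floor is negligible, we reduce the factor for the best iterate from $K$ to $(AK)^{1/4}$. For large $A$ and $r\gtrsim A$, we prove a matching lower bound for every constant stepsize and momentum coefficient.

## 1 Introduction

Muon (Jordan et al., 2024) updates a weight matrix along an approximate polar factor of its momentum. Implementations divide the momentum by its Frobenius norm, safeguarded by a floor $\varepsilon$. They then apply a few Newton–Schulz (NS) steps with a tuned quintic and add decoupled weight decay (WD). Much of the theory instead uses the exact polar factor (Shen et al., 2026) or Taylor polynomials (Kim and Oh, 2026).

Wang et al. (2026) analyzed the tuned quintic together with WD. Let $L$ be the smoothness constant, $\Delta$ the initial objective gap and $\bar\sigma^2$ the mini-batch variance, and put
$$\rho=\big(L\Delta\bar\sigma^2/T\big)^{1/4}.$$
This is the rate of SGD (Ghadimi and Lan, 2013), and it is optimal in high dimension (Arjevani et al., 2023). Wang et al. bound the expected average gradient norm by $\mathcal O(\rho)$. For five practical NS steps, the constant at the end of their proof is about
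$$\min\{11.6\sqrt r,\ 4690\}.\tag{1}$$
The first term is the smaller one for all $r\le1.6\times10^5$, and the second grows exponentially with the number of NS steps.

Peng et al. (2026) later treated several layers and generalized smoothness, without WD. Their constant has no rank factor, but it is of order $A$. Two questions remain.

*Q1) Can practical Muon with WD attain the rate $\rho$ with a constant independent of both the rank and the NS depth?*

*Q2) What is its worst-case rate when the floor is negligible, as it is by default?*

**Table 1.** Factors multiplying $\rho$ in the leading term of bounds on the expected Frobenius gradient norm, with $K=\min\{A,\frac54\sqrt r\}$.

| Reference | WD | NS | Floor | Criterion | Factor |
|---|---|---|---|---|---|
| Shen et al. (2026) | no | exact | none | average | $\mathcal O(\sqrt r)$ |
| Wang et al. (2026) | yes | std./pract. | $\varepsilon\le\rho$ | average | $\mathcal O(K)$ |
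| Peng et al. (2026) | no | std./pract. | none | average | $\mathcal O(A)$ |
| **Theorem 1** | yes | std./pract. | $\varepsilon=6A\rho$ | average | $11$ |
| **Theorem 2** | yes | std./pract. | any small $\varepsilon$ | best iterate | $\mathcal O((AK)^{1/4})$ |
| **Theorem 3** | yes | std./pract. | negligible | best iterate | $\Omega((AK)^{1/4})$ |

**Contributions.**

- We answer Q1 affirmatively. Theorem 1 keeps the algorithm, assumptions and criterion of Wang et al., changes the parameter choices, and replaces (1) by $11$. It adds a high-probability guarantee, and its range of WD coefficients is optimal in order.
- We answer Q2 for the best iterate when $A$ is large and $r\gtrsim A$. The worst-case rate is $\Theta((AK)^{1/4}\rho)$. For $A\lesssim r\lesssim A^2$, the factor is therefore $A^{1/4}r^{1/8}$ rather than $r^{1/2}$. For larger $r$, it is $\sqrt A$ rather than $A$.

**Outline.** Section 2 fixes the setting, and Section 3 describes the two viewpoints behind the analysis. Section 4 states the results. Sections 5 and 6 prove the upper and lower bounds, and Section 7 concludes. Appendix A discusses further related work, and Appendix B contains the remaining proofs.

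## 2 Preliminaries

We study
$$\min_{W\in\mathbb R^{m\times n}}f(W)=\mathbb E_{\xi\sim\mathcal D}[F(W,\xi)],\qquad r=\min\{m,n\}.$$
Throughout, $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ denote the Frobenius norm and inner product.

### 2.1 Practical Muon algorithm

**Definition 1 (NS polynomials).** The practical polynomial is $p(x)=3.4445-4.7750x+2.0315x^2$. The standard polynomial of degree $k\ge1$ is
$$p(x)=\sum_{i=0}^k\frac{(2i)!}{4^i(i!)^2}(1-x)^i.$$
Fix either one, and fix a depth $J\ge1$. Let $Q$ be the $J$-fold composition of $X\mapsto p(XX^\top)X$, and let $\phi$ be the $J$-fold composition of $q(s)=sp(s^2)$. Set
$$a=p(0),\qquad A=a^J,\qquad K=\min\{A,\tfrac54\sqrt r\}.$$

The map $Q$ preserves singular vectors and applies the odd polynomial $\phi$ to the singular values. Note that $\frac54\le K\le A$.

> **Algorithm 1 (Muon with NS and WD).**
> Input: $W_0$, horizon $T$, batch size $b_{\rm mb}$, $\eta>0$, $\beta\in[0,1)$, $\varepsilon>0$ and $\lambda\ge0$.
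> Set $\alpha=1-\beta$ and $B_{-1}=0$. For $t=0,\dots,T-1$:
> 1. Let $G_t$ be the mean of $b_{\rm mb}$ fresh independent sample gradients at $W_t$.
> 2. Set $B_t=\beta B_{t-1}+\alpha G_t$ and $M_t=\beta B_t+\alpha G_t$.
> 3. Set $\tau_t=\max\{\|M_t\|,\varepsilon\}$ and $D_t=Q(M_t/\tau_t)$.
> 4. Set $H_t=D_t+\lambda W_t$ and $W_{t+1}=W_t-\eta H_t$.

For $J=5$, this is Algorithm 1 of Wang et al. (2026). The next lemma describes the NS map uniformly in the depth. It is proved in Appendix B.

**Lemma 1 (Shape of the NS map).**

**(i)** For $s\in[0,1]$,
$$\tfrac23\min\{As,1\}\le\phi(s)\le\min\{As,\tfrac54\},\qquad|\phi'(s)|\le A.$$

**(ii)** If $\|X\|,\|X'\|\le1$, then
$$\|Q(X)\|_{\rm op}\le\tfrac54,\qquad\|Q(X)\|\le K,\qquad\|Q(X)-Q(X')\|\le A\|X-X'\|.$$

### 2.2 Assumptions

We use the three assumptions of Wang et al. (2026).

**Assumption 1 (Lower boundedness).** $f_{\inf}=\inf f>-\infty$. We fix $\Delta>0$ with $f(W_0)-f_{\inf}\le\Delta$.

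**Assumption 2 (Smoothness).** $\nabla f$ is $L$-Lipschitz.

**Assumption 3 (Stochastic gradient oracle).** For all $W$,
$$\mathbb E\,\nabla_WF(W,\xi)=\nabla f(W),\qquad\mathbb E\|\nabla_WF(W,\xi)-\nabla f(W)\|^2\le\sigma^2.$$

We write $\bar\sigma^2=\sigma^2/b_{\rm mb}>0$ and $g_t=\nabla f(W_t)$. The symbol $\mathbb E_t$ denotes expectation given the samples drawn before iteration $t$. Assumptions 1 and 2 imply $\|\nabla f(W)\|^2\le2L(f(W)-f_{\inf})$.

## 3 Optimization interpretation

**Main viewpoint.** By Lemma 1, NS behaves, up to constants, like spectral clipping at the threshold $\tau_t/A$. Singular values above the threshold are mapped near one, and smaller ones are multiplied by about $A/\tau_t$.

With a negligible floor, the threshold is $A$ times smaller than the momentum, so small errors in the momentum are strongly amplified. A floor of order $A\rho$ keeps the threshold at or above the statistical error $\rho$. This observation leads to Theorem 1.

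**Kinetic energy.** For small floors, we view Muon as a damped mechanical system with potential $f$, following the Hamiltonian analyses of Lion and Muon (Chen et al., 2024; Mustafi et al., 2026). Those analyses use an update direction that is the gradient of a kinetic energy. Frobenius normalization breaks this property. We show that the defect is at most the alignment $\langle X,Q(X)\rangle$, which also determines the rate of dissipation.

**Proposition 1 (Approximate kinetic energy).** For each $\gamma>0$ there is a differentiable function $\mathcal E\ge0$ with $\mathcal E(0)=0$ and the following properties.

**(i)** $\|\nabla\mathcal E\|\le2K$, and $\nabla\mathcal E$ is $5A/\gamma$-Lipschitz.

**(ii)** If $\|B\|\ge\gamma$ and $X=B/\|B\|$, then $\|\nabla\mathcal E(B)-Q(X)\|\le\langle X,Q(X)\rangle$.

*Proof.* Let $\psi(s)=\int_0^s\phi$, and let $\Psi(X)$ be the sum of $\psi$ over the singular values of $X$. Since $\psi$ is an even polynomial, $\Psi$ is a polynomial in $X$, and $\nabla\Psi=Q$.

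Put $\chi(X)=\Psi(X)-\langle X,Q(X)\rangle$. Lemma 1 gives $0\le\psi(s)\le s\min\{As,\frac54\}\le2s\phi(s)$. Hence, on the unit ball,
$$|\chi(X)|\le\langle X,Q(X)\rangle\le K,\qquad\|\nabla\chi(X)\|=\|\nabla^2\Psi(X)[X]\|\le A.$$

Define $\tau(B)=\|B\|$ if $\|B\|\ge\gamma$, and $\tau(B)=(\|B\|^2+\gamma^2)/(2\gamma)$ otherwise. Then $\tau(B)\ge\max\{\|B\|,\gamma/2\}$. The gradient $\nabla\tau(B)=B/\max\{\|B\|,\gamma\}$ has norm at most one and is $1/\gamma$-Lipschitz.

The map $X(B)=B/\tau(B)$ has Jacobian $(I-X\otimes\nabla\tau)/\tau$. Both $X$ and $\nabla\tau$ are nonnegative multiples of $B$ with norm at most one, so $X(\cdot)$ is $2/\gamma$-Lipschitz.

Set $\mathcal E(B)=\tau(B)\Psi(X(B))$. Then
$$\nabla\mathcal E(B)=Q(X(B))+\chi(X(B))\nabla\tau(B).$$
This gives (ii), the bound $2K$, and the Lipschitz constant $(2A+2A+K)/\gamma\le5A/\gamma$. ∎

## 4 Main results

All results hold for both practical and standard NS.

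**Theorem 1 (NS with WD and a matched floor).** Suppose Assumptions 1–3 hold and $T\ge25L\Delta/\bar\sigma^2$. Run Algorithm 1 with any depth $J\ge1$ and
$$\eta=\frac{\Delta}{\rho T},\qquad1-\beta=\frac{\rho^2}{\bar\sigma^2},\qquad\varepsilon=6A\rho,\qquad0\le\lambda\le\frac1{12(\|W_0\|+5\eta T)}.\tag{2}$$
Let $p_T=\min\big\{\frac14,\ 2\exp\big(-\sqrt{L\Delta}/(18K\rho)\big)\big\}$.

**(i)** With probability at least $1-p_T$,
$$\frac1T\sum_{t=0}^{T-1}\|\nabla f(W_t)\|\le20\rho.$$

**(ii)** In expectation,
$$\frac1T\sum_{t=0}^{T-1}\mathbb E\|\nabla f(W_t)\|\le11\,\frac{\sqrt[4]{L\Delta\sigma^2/b_{\rm mb}}}{T^{1/4}}+p_T\Big(\sqrt{2L\Delta}+\frac{2KL\Delta}{\rho}\Big).$$
The last term decays faster than every power of $T$. It can be deleted if also $\lambda\le1/(12(\|W_0\|+K\eta T))$, and in particular if $\lambda=0$.

**Discussion: matched floor.**

- ***Convergence rate.*** The leading constant is smaller than (1) for every $r$, and it depends on neither $r$ nor $J$. The leading term of the iteration complexity improves by a factor of order $K^4$. It matches the lower bound of Arjevani et al. (2023) up to an absolute constant.
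- ***Weight decay.*** The bound on $\lambda$ in (2) has order $1/(\|W_0\|+\Delta/\rho)$, as does the value used by Wang et al. Section 6 shows that for $W_0=0$, a rate $\mathcal O(\rho)$ requires $\lambda=\mathcal O(\rho/\Delta)$.
- ***Parameter choices.*** The floor still scales as $T^{-1/4}$. It is $6A$ times the largest floor allowed by Wang et al., and far above the usual default $10^{-7}$. The condition on $T$ can always be met by enlarging $\bar\sigma^2$ to $25L\Delta/T$, which gives $\rho=\sqrt{5L\Delta/T}$.

The next theorem allows arbitrarily small floors. Write $\kappa=(AK)^{1/4}$.

**Theorem 2 (NS with WD and a small floor).** Suppose Assumptions 1–3 hold, and let $T$ be large enough that $\delta:=40\kappa\rho\le\bar\sigma$. Run Algorithm 1 with any depth $J\ge1$ and
$$1-\beta=\frac{\delta^2}{1000A\bar\sigma^2},\qquad\eta=\frac{(1-\beta)\delta}{10LK},\qquad0<\varepsilon\le\frac\delta2,\qquad0\le\lambda\le\frac1{12(\|W_0\|+K\eta T)}.\tag{3}$$
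Then
$$\mathbb E\min_{0\le t<T}\|\nabla f(W_t)\|\le52\,(AK)^{1/4}\rho.$$

**Theorem 3 (Matching lower bound).** There are absolute constants $c,C>0$ with the following property. Suppose
$$A\ge C,\qquad r\ge CA,\qquad\kappa\rho\le\min\{\bar\sigma,\sqrt{L\Delta}\}.$$
Take $W_0=0$ and any parameters
$$\eta>0,\qquad\beta\in[0,1),\qquad0\le\lambda\le\frac1{K\eta T},\qquad0<\varepsilon\le c(1-\beta)\kappa\rho.$$
Then there is a problem satisfying Assumptions 1–3 with constants $\Delta,L,\sigma$ on which, with probability at least $\frac12$,
$$\min_{0\le t<T}\|\nabla f(W_t)\|\ge c\,(AK)^{1/4}\rho.$$

**Discussion: small floors.**

- ***Convergence rate.*** Theorem 2 covers all floors allowed by Wang et al. It replaces the factor $K^4$ in their iteration complexity by $AK$, which is smaller in order once $K^3\gg A$. We have not optimized the numerical constant. For five practical steps, it falls below (1) from about $r=4000$.
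- ***Sharpness.*** By Theorem 3, no choice of $\eta$ and $\beta$ gives the conclusion of Theorem 1 when the floor is negligible. Its WD range contains $\lambda=0$, the range (3), and the rule of Wang et al. The theorem determines the exponents of $A$ and $r$. We make no numerical claim from it at $J=5$.
- ***Scope.*** Theorem 2 concerns the best iterate rather than the average. Its WD rule has the same form in $\eta$ as that of Wang et al., so a larger stepsize entails a smaller $\lambda$.

## 5 Convergence analysis

### 5.1 Key insight

Wang et al. bound the alignment $\langle M_t,D_t\rangle$ from below and the length $\|D_t\|$ from above, each by its worst case. The two worst cases do not occur together, because a long direction has large alignment. The first inequality below expresses this. Its version without a floor appears in Peng et al. (2026).

**Lemma 2 (NS direction alignment).** In Algorithm 1,
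$$\langle M_t,D_t\rangle\ge\frac\varepsilon A\|D_t\|^2,\qquad\langle M_t,D_t\rangle\ge\frac23\|M_t\|-\frac{\varepsilon}{6A}.$$

*Proof.* Let $s_i$ be the singular values of $M_t/\tau_t$, so that $\langle M_t,D_t\rangle=\tau_t\sum_is_i\phi(s_i)$. The first inequality follows from $s_i\ge\phi(s_i)/A$ and $\tau_t\ge\varepsilon$.

For the second, let $z=\max\{\|M_t\|,\varepsilon/A\}$. Both $\tau_t/A$ and $\tau_ts_i$ are at most $z$, so $\min\{As_i,1\}\ge\tau_ts_i/z$. Lemma 1 then gives $\langle M_t,D_t\rangle\ge\frac23\|M_t\|^2/z$. Finally, $x^2/\max\{x,y\}\ge x-y/4$ for $x\ge0$ and $y>0$. ∎

Both convergence proofs separate noise from drift in the momentum. Let $\zeta_t=G_t-g_t$, and define
$$y_{-1}=-g_0,\qquad y_t=\beta y_{t-1}+\alpha\zeta_t,\qquad x_t=\beta^2y_{t-1}+(1-\beta^2)\zeta_t.$$
The sequence $\bar B_t=B_t-y_t$ satisfies $\bar B_{-1}=g_0$ and $\bar B_t=\beta\bar B_{t-1}+\alpha g_t$. Thus $u_t=g_t-\bar B_{t-1}$ satisfies $u_0=0$ and $u_{t+1}=\beta u_t+g_{t+1}-g_t$. It follows that
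$$g_t-B_{t-1}=u_t-y_{t-1},\qquad\|u_t\|\le L\eta\sum_{j<t}\beta^{t-1-j}\|H_j\|.\tag{4}$$
Since $M_t=\beta^2B_{t-1}+(1-\beta^2)G_t$, the matrix
$$\bar M_t:=M_t-x_t=g_t-\beta^2u_t$$
is a convex combination of $g_0,\dots,g_t$.

### 5.2 Convergence proof: matched floor

*Proof of Theorem 1.* The choices (2) give
$$\alpha\le\tfrac15,\qquad L\eta=\alpha\rho,\qquad\Delta/\eta=T\rho,\qquad T\alpha^2\bar\sigma^2=\alpha T\rho^2=L\Delta,\qquad\eta\lambda\le1.$$

**Step 1. Descent along the noiseless momentum.** Let $N\le T$. By (4) and $2\|H_j\|\|H_t\|\le\|H_j\|^2+\|H_t\|^2$,
$$\sum_{t<N}\|u_t\|\|H_t\|\le\rho\sum_{t<N}\|H_t\|^2.$$
Smoothness gives $f(W_{t+1})\le f(W_t)-\eta\langle g_t,H_t\rangle+\frac{L\eta^2}2\|H_t\|^2$. Summing and using $\beta^2+\alpha/2\le1$, we obtain
$$\frac{f(W_N)-f_{\inf}}\eta+\sum_{t<N}\Big(\langle\bar M_t,H_t\rangle-\rho\|H_t\|^2\Big)\le T\rho.\tag{5}$$

**Step 2. A one-step bound with absolute constants.** Suppose $\lambda\|W_t\|\le\frac1{12}$. Averaging the two inequalities of Lemma 2 gives
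$$\langle M_t,D_t\rangle\ge\tfrac13\|M_t\|+3\rho\|D_t\|^2-\tfrac\rho2.$$
Therefore
$$\langle\bar M_t,H_t\rangle\ge\tfrac14\|\bar M_t\|+3\rho\|D_t\|^2-\tfrac\rho2-\tfrac13\|x_t\|-\|x_t\|\|D_t\|.$$
Young's inequality gives
$$\tfrac13\|x_t\|\le\frac\rho3+\frac{\|x_t\|^2}{12\rho},\qquad\|x_t\|\|D_t\|\le\frac{3\rho}2\|D_t\|^2+\frac{\|x_t\|^2}{6\rho},\qquad\|H_t\|^2\le\tfrac54\|D_t\|^2+\tfrac5{144}.$$
Combining these bounds,
$$\langle\bar M_t,H_t\rangle-\rho\|H_t\|^2\ge\frac14\|\bar M_t\|+\frac\rho5\|H_t\|^2-\frac{7\rho}8-\frac{\|x_t\|^2}{4\rho}.\tag{6}$$

Put $R^2=17K\rho\sqrt{L\Delta}+6K^2\rho^2$. If also $\|\bar M_t\|^2\le10L\Delta$, then (6) holds with $\|x_t\|^2$ replaced by $\min\{\|x_t\|^2,R^2\}$. Indeed, $\|H_t\|\le K+\frac1{12}\le\frac{16}{15}K$, so
$$\|\bar M_t\|\big(\|H_t\|+\tfrac14\big)+\tfrac65\rho\|H_t\|^2\le\frac{R^2}{4\rho}.$$
By Cauchy–Schwarz, this implies (6) with $R^2$ in place of $\|x_t\|^2$.

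**Step 3. Noise in the momentum.** Define
$$\bar Z=\frac1{T\rho^2}\sum_{t<T}\|x_t\|^2,\qquad Z=\frac1{T\rho^2}\sum_{t<T}\min\{\|x_t\|^2,R^2\}.$$
The following lemma is proved in Appendix B.

**Lemma 3 (Momentum noise).** In the setting of Theorem 1, $\mathbb E\bar Z\le3$ and $\mathbb P(Z>12)\le p_T$.

**Step 4. Control of WD along the trajectory.** On the event $Z\le12$, we show by induction that
$$\|g_t\|^2\le10L\Delta,\qquad\lambda\|W_t\|\le\tfrac1{12}\qquad(0\le t\le T).$$
Both bounds hold at $t=0$. Suppose they hold for all $t<N$. By convexity, $\|\bar M_t\|^2\le10L\Delta$ for these $t$. Then (5) and the truncated form of (6) give
$$\frac{f(W_N)-f_{\inf}}\eta+\sum_{t<N}\Big(\frac14\|\bar M_t\|+\frac\rho5\|H_t\|^2\Big)\le\Big(\frac{15}8+\frac Z4\Big)T\rho.\tag{7}$$
The right side is at most $5T\rho$. Hence $f(W_N)-f_{\inf}\le5\Delta$, and so $\|g_N\|^2\le10L\Delta$. Also $\sum_{t<N}\|H_t\|^2\le25T$, and so $\|W_N-W_0\|\le5\eta T$. By (2), this completes the induction.

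**Step 5. The rate.** By (4),
$$\sum_{t<T}\|g_t-\bar M_t\|\le\rho\sum_{t<T}\|H_t\|\le\frac{4\rho}5\sum_{t<T}\|H_t\|^2+\frac5{16}T\rho.$$
Together with (7) at $N=T$, this yields
$$\frac1T\sum_{t<T}\|g_t\|\le(8+Z)\rho\qquad\text{on }\{Z\le12\}.\tag{8}$$
Lemma 3 now proves (i).

On every trajectory, unrolling the update gives $\|W_t-W_0\|\le\eta T(\lambda\|W_0\|+K)\le2K\Delta/\rho$. Hence $\|g_t\|\le\sqrt{2L\Delta}+2KL\Delta/\rho$. We use this bound on $\{Z>12\}$ and (8) on the complement. Since $\mathbb EZ\le3$, this proves the inequality in (ii).

Finally, suppose $\lambda\le1/(12(\|W_0\|+K\eta T))$. Since $\|W_t\|\le\|W_0\|+K\eta t$, inequality (6) holds on every trajectory. Then (7) and (8) hold surely with $\bar Z$ in place of $Z$, and the expectation is at most $11\rho$. ∎

### 5.3 Convergence proof: small floor

*Proof of Theorem 2.* By (3) and $\delta\le\bar\sigma$,
$$A\alpha\le10^{-3},\qquad A\alpha\bar\sigma\le10^{-3}\delta,\qquad\lambda\|W_t\|\le\tfrac1{12},\qquad\|H_t\|\le\tfrac{16}{15}K.$$
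Take $\mathcal E$ from Proposition 1 with $\gamma=\delta/2$, and define
$$V_t=\frac{f(W_t)-f_{\inf}}\eta+\frac{\mathcal E(B_{t-1})}\alpha+\frac{57K}{\alpha\delta}\|y_{t-1}\|^2\ge0.$$
We will prove that
$$\mathbb E_tV_{t+1}\le V_t-\tfrac16\|g_t\|\qquad\text{whenever }\|g_t\|>\delta.\tag{9}$$
Fix such a $t$, and abbreviate $g=g_t$, $B=B_{t-1}$, $y=y_{t-1}$ and $d=g-B$. By (4),
$$\|d\|\le\delta/8+\|y\|.\tag{10}$$

**Step 1. Increments of the three terms.** Smoothness gives
$$\frac{f(W_{t+1})-f(W_t)}\eta\le-\langle g,D_t\rangle+\frac{\|g\|}{12}+10^{-4}\delta.$$
Since $B_t-B=\alpha(d+\zeta_t)$, Proposition 1(i) and (10) give
$$\begin{aligned}\frac{\mathbb E_t\mathcal E(B_t)-\mathcal E(B)}\alpha&\le\langle\nabla\mathcal E(B),d\rangle+\frac{5A\alpha}\delta(\bar\sigma^2+\|d\|^2)\\&\le\langle\nabla\mathcal E(B),d\rangle+0.0052\,\delta+\frac{\|y\|^2}{100\delta}.\end{aligned}$$
Also $\mathbb E_t\|y_t\|^2\le\beta^2\|y\|^2+\alpha^2\bar\sigma^2$. The expected increment of the third term is therefore at most $-113K\|y\|^2/\delta+0.057\,\delta$.

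Write $\Xi=-\mathbb E_t\langle g,D_t\rangle+\langle\nabla\mathcal E(B),d\rangle$. Adding the three bounds yields
$$\mathbb E_tV_{t+1}-V_t\le\Xi+\frac{\|g\|}{12}+\frac\delta{16}-\frac{112K}\delta\|y\|^2.$$
Because $\delta<\|g\|$, inequality (9) follows once we show
$$\Xi\le-\frac5{16}\|g\|+\frac{112K}\delta\|y\|^2.\tag{11}$$

**Step 2. The case $\|d\|\le\|g\|/4$.** Here $\|B\|\ge\frac34\|g\|>\gamma\ge\varepsilon$. Let $X=B/\|B\|$. Lemma 1 gives $\phi(s)\ge\frac23s$, so $\langle X,Q(X)\rangle\ge\frac23$. By Proposition 1(ii),
$$-\langle g,Q(X)\rangle+\langle\nabla\mathcal E(B),d\rangle\le-\langle X,Q(X)\rangle\big(\|B\|-\|d\|\big)\le-\tfrac13\|g\|.$$

It remains to compare $D_t$ with $Q(X)$. Since $|\tau_t-\|B\||\le\|M_t-B\|$, we have $\|M_t/\tau_t-X\|\le2\|M_t-B\|/\|B\|$. Moreover, $M_t-B=(1-\beta^2)(d+\zeta_t)$. Lemma 1(ii) then gives
$$\|g\|\,\mathbb E_t\|D_t-Q(X)\|\le\tfrac{16}3A\alpha(\bar\sigma+\|d\|)\le\tfrac1{150}\|g\|.$$
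As $\frac13-\frac1{150}\ge\frac5{16}$, inequality (11) holds.

**Step 3. The case $\|d\|>\|g\|/4$.** Now (10) implies $\|y\|\ge\|d\|/2>\delta/8$. Using $\|D_t\|\le K$ and $\|\nabla\mathcal E\|\le2K$,
$$\Xi+\tfrac5{16}\|g\|\le\big(6K+\tfrac54\big)\|d\|\le14K\|y\|\le\frac{112K}\delta\|y\|^2.$$
This proves (11), and hence (9).

**Step 4. Stopping.** Let $\nu$ be the first $t<T$ with $\|g_t\|\le\delta$, and let $\nu=T$ if there is none. The event $\{t<\nu\}$ is determined before $G_t$ is drawn. Multiplying (9) by its indicator and summing gives
$$\mathbb E\sum_{t<\nu}\|g_t\|\le6V_0\le\frac{744KL\Delta}{\alpha\delta}=\frac{744000\,\kappa^4\rho^4}{\delta^3}\,T\le12\kappa\rho T.$$
The theorem follows from $\min_{t<T}\|g_t\|\le\delta+\frac1T\sum_{t<\nu}\|g_t\|$. ∎

## 6 Limits of a negligible floor

The proof of Theorem 3 uses three obstructions. A small stepsize does not move the iterate far enough. With weak momentum, skewed noise drives the iterate uphill. In the remaining case, the defect described in Section 3 sustains an oscillation even with exact gradients.

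The last construction uses the following interpolation theorem.

**Lemma 4 (Drori and Shamir, 2020, Theorem 7; see also Abbaszadehpeivasti et al., 2022, Theorem 1).** Suppose finitely many triples $(W_i,g_i,f_i)$ satisfy, for all $i,j$,
$$\frac1{2L}\|g_i-g_j\|^2-\frac L4\Big\|W_i-W_j-\frac{g_i-g_j}L\Big\|^2\le f_i-f_j-\langle g_j,W_i-W_j\rangle.$$
Then there is a function $f$ with $L$-Lipschitz gradient such that $f(W_i)=f_i$, $\nabla f(W_i)=g_i$ and $\min f=\min_i\{f_i-\|g_i\|^2/(2L)\}$.

Expanding the square shows that the hypothesis holds whenever
$$\|g_i-g_j\|\le\tfrac L8\|W_i-W_j\|,\qquad|f_i-f_j-\langle g_j,W_i-W_j\rangle|\le\tfrac L8\|W_i-W_j\|^2.\tag{12}$$

*Proof of Theorem 3.* Put $\delta=c\kappa\rho$, with $c\le\frac12$ and $C\ge18$ to be fixed in Case 3. Then
$$\delta\le c\bar\sigma,\qquad\delta^2\le c^2L\Delta,\qquad\varepsilon\le\alpha\delta,\qquad K\ge C.$$
Diagonal matrices are padded with zeros to size $m\times n$. Since $W_0=0$ and $\eta\lambda\le1$,
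$$W_N=-\eta\sum_{t<N}(1-\eta\lambda)^{N-1-t}D_t,\qquad\|W_N\|_{\rm op}\le\tfrac54\min\{\eta T,1/\lambda\}\qquad(N\le T).\tag{13}$$
Define
$$h(z)=\begin{cases}\delta z,&z\ge0,\\ \delta z+Lz^2/4,&-2\delta/L\le z\le0,\\ -\delta^2/L,&z\le-2\delta/L.\end{cases}$$
Its derivative is $L/2$-Lipschitz.

**Case 1: $\eta T\le2\Delta/(5\delta)$.** Use exact gradients of $f(W)=h(W_{11}+\Delta/(2\delta))$. The initial gap is $\Delta/2+\delta^2/L\le\Delta$. By (13), the argument of $h$ stays nonnegative. Hence $\|g_t\|=\delta$ for all $t$.

**Case 2: $\alpha\ge10^8\delta^2/(A\bar\sigma^2)$.** Let $\ell=\lceil16A\rceil\le17A$ and $p_0=10^{-6}\alpha$. Put
$$S=\operatorname{diag}(1,A^{-1}I_\ell),\qquad S'=\operatorname{diag}(0,A^{-1}I_\ell),$$
so that $1\le\|S\|^2\le2$. For $\xi\sim\mathrm{Bernoulli}(p_0/b_{\rm mb})$, define
$$F(W,\xi)=h(\langle S,W\rangle)+2\delta\Big(\frac{b_{\rm mb}\xi}{p_0}-1\Big)\langle S',W\rangle.$$
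The objective $f(W)=h(\langle S,W\rangle)$ is $L$-smooth, with initial gap $\delta^2/L\le\Delta$. The variance is at most $68b_{\rm mb}\delta^2/(p_0A)\le\sigma^2$.

Let $n_j$ be the number of ones in batch $j$. The $n_j$ are i.i.d. with mean $p_0$. Their running averages form a reversed martingale. By Doob's maximal inequality, the event
$$\Omega_0=\Big\{\sum_{j<N}n_j\le2p_0N\ \text{ for all }N\le T\Big\}$$
has probability at least $\frac12$.

Write $M_t=\sum_{j\le t}w_{tj}G_j$. The weights satisfy $0\le w_{tj}\le2\alpha\beta^{t-j}$, and their sum is $c_t=1-\beta^{t+2}\ge\alpha$. Set
$$v_t=\frac2{p_0c_t}\sum_{j\le t}w_{tj}n_j.$$
As long as $\langle S,W_j\rangle\ge0$ for all $j\le t$, we have
$$M_t=\delta c_t\operatorname{diag}\big(1,A^{-1}(v_t-1)I_\ell\big),$$
and the floor is inactive. Lemma 1 gives $-\langle S,D_t\rangle\ge-\frac54\cdot18\ge-23$.

If moreover $v_t\le\frac12$, the second block is negative, and its normalized singular value $s$ satisfies $As\ge1/(2\sqrt2)$. In that case,
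$$-\langle S,D_t\rangle\ge\frac{16}{3\sqrt2}-\frac54\ge2.$$

We now count the steps with $v_t>\frac12$ on $\Omega_0$. If $v_t\ne0$, then $t+1\ge1/(2p_0)$, so $c_t\ge\frac12$. Subadditivity of the square root, with $\sqrt{n_j}\le n_j$, gives
$$\mathbf 1\{v_t>\tfrac12\}\le\sqrt{2v_t}\le4\sqrt{\alpha/p_0}\sum_{j\le t}\beta^{(t-j)/2}n_j.$$
Since $1-\sqrt\beta\ge\alpha/2$, at most $16\sqrt{p_0/\alpha}\,N=0.016N$ of the first $N$ steps have $v_t>\frac12$.

The discount factors in (13) lie in $[\frac12,1]$, because $\eta\lambda T\le1/K$. Induction on $N$ therefore gives, on $\Omega_0$,
$$\langle S,W_N\rangle\ge\eta N(0.984-23\cdot0.016)\ge0.$$
Thus $\|g_t\|=\delta\|S\|\ge\delta$ for all $t<T$.

**Case 3: neither condition holds.** Then
$$\alpha\le10^8c^2,\qquad\frac{\alpha\delta}{L\eta K}\le\frac{2.5\cdot10^8\,\delta^4T}{AKL\Delta\bar\sigma^2}=2.5\cdot10^8c^4.\tag{14}$$
Let $P=P_0\max\{1,\delta/(L\eta K)\}$, where $P_0$ is a large absolute constant. We choose $P_0$ and $C$ large first, and $c$ small last. By (14), we may thus make $1/P$, $\alpha P$ and $1/C$ as small as needed.

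We prescribe the momentum and then construct an objective that generates it. In Steps 1–4, the implied constants depend only on the fixed curve $\Gamma$ defined below.

*Step 1. The prescribed momentum.* Let $\ell=\min\{r-2,\lfloor A^2\rfloor\}$. Then $K^2/2\le\ell\le K^2$ and $C/2\le\ell/A\le K$. For $v\in\mathbb R^3$, put
$$\iota(v)=\operatorname{diag}(v_1,v_2,A^{-1}v_3I_\ell),\qquad\text{so that}\qquad|(v_1,v_2)|\le\|\iota(v)\|\le|v|.$$
For $\theta\ge0$, define
$$\omega(\theta)=\frac{5+4\sin\theta}{10},\qquad\Gamma_0(\theta)=(2+\cos\theta)\Big(\frac{\cos\theta}{\omega(\theta)},\frac{\sin\theta}{\omega(\theta)},1\Big),\qquad\Gamma(\theta)=C_0(1-e^{-\theta})\Gamma_0(\theta).$$
The curve $\Gamma$ and its first two derivatives are bounded.

Let $z(\theta)=(1-e^{-\theta})(2+\cos\theta)/\omega(\theta)$. Then $|(\Gamma_1',\Gamma_2')|=C_0(z^2+z'^2)^{1/2}$. The function $z^2+z'^2$ is continuous and positive on $[0,\infty)$, and $z\ge\frac12$ on $[1,\infty)$. We can therefore fix an absolute constant $C_0\ge2$ such that $|(\Gamma_1',\Gamma_2')|\ge2$ everywhere.

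With $\theta_t=(t+1)/P$, set
$$B_t=\alpha P\delta\,\iota(\Gamma(\theta_t)),\qquad g_t=\frac{B_t-\beta B_{t-1}}\alpha.$$
Then $B_{-1}=0$. Define $M_t,D_t,H_t,W_t$ by running Algorithm 1 with $G_t=g_t$. Taylor's theorem gives
$$g_t=\delta\,\iota\big(\Gamma'(\theta_t)+\mathcal O(P^{-1}+\alpha P)\big),\qquad\|g_{t+1}-g_t\|=\mathcal O(\delta/P).\tag{15}$$
In particular, $\delta\le\|g_t\|=\mathcal O(\delta)$.

*Step 2. The trajectory moves at speed of order $\eta K$.* Write $e_t=1-e^{-\theta_t}$. From $M_t=B_t+\beta(B_t-B_{t-1})$ and $0\le e_{t-1}\le e_t$, we obtain
$$M_t=C_0\alpha P\delta\big(e_t+\beta(e_t-e_{t-1})\big)\,\iota\big(\Gamma_0(\theta_t)+\mathcal O(P^{-1})\big).$$
Since $Pe_t\ge\frac12$ and $\|\iota(\Gamma_0)\|\ge\frac{10}9$, we have $\|M_t\|\ge\alpha\delta\ge\varepsilon$. So the floor is inactive.

The third block of $M_t/\tau_t$ is $s_tI_\ell$, where
$$0.7\,\omega(\theta_t)-\mathcal O(P^{-1})\le As_t\le\omega(\theta_t)+\mathcal O(P^{-1}).$$
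Here $\omega\in[0.1,0.9]$, and (13) gives $\|\lambda W_t\|_{\rm op}\le5/(4K)$. By Lemma 1, the third block of $H_t$ is therefore $w_tI_\ell$ with
$$0.4\,\omega(\theta_t)\le w_t\le1.1\,\omega(\theta_t).\tag{16}$$
The first two diagonal entries of $H_t$ are $\mathcal O(1)$. Consequently,
$$\|H_t\|=\mathcal O(K),\qquad\|W_i-W_j\|\ge0.04\,\eta\sqrt\ell\,|i-j|\ge0.02\,\eta K|i-j|.\tag{17}$$

*Step 3. The total descent stays bounded.* We have $\Gamma_3'(\theta)=-C_0\sin\theta+\mathcal O(e^{-\theta})$. By (15) and (16),
$$-\langle g_t,H_t\rangle\ge\frac{\delta\ell}A\Big(C_0\Lambda(\theta_t)-\mathcal O\big(e^{-\theta_t}+P^{-1}+\alpha P+C^{-1}\big)\Big),$$
where
$$\Lambda(\theta)=\omega(\theta)\big(0.4\max\{\sin\theta,0\}-1.1\max\{-\sin\theta,0\}\big).$$
The function $\Lambda$ is Lipschitz and $2\pi$-periodic. Its mean $\bar\Lambda$ is positive, because
$$\int_0^{2\pi}\Lambda=0.4(1+0.2\pi)-1.1(1-0.2\pi)=0.3\pi-0.7>0.$$
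Comparison with the integral gives $\sum_{t<N}\Lambda(\theta_t)\ge N\bar\Lambda-\mathcal O(P+N/P)$. Also $\sum_te^{-\theta_t}\le P$. With our choice of constants, the terms linear in $N$ have a nonnegative sum. Hence, for every $N\le T$,
$$-\sum_{t<N}\langle g_t,H_t\rangle\ge-\mathcal O(\delta KP).\tag{18}$$

*Step 4. Interpolation.* For a small absolute constant $c_0>0$, set
$$f_0=0,\qquad f_{t+1}=f_t-\eta\langle g_t,H_t\rangle+c_0L\eta^2K^2.$$
For $j<i$ and $i'\in\{i,j\}$,
$$f_i-f_j-\langle g_{i'},W_i-W_j\rangle=\sum_{t=j}^{i-1}\Big(\eta\langle g_{i'}-g_t,H_t\rangle+c_0L\eta^2K^2\Big).$$
By (15), (17) and $\delta/P\le L\eta K/P_0$, the absolute value of this sum is $\mathcal O(P_0^{-1}+c_0)L\|W_i-W_j\|^2$. The same bounds give $\|g_i-g_j\|=\mathcal O(P_0^{-1})L\|W_i-W_j\|$. Thus (12) holds when $P_0$ is large and $c_0$ is small.

Lemma 4 provides an $L$-smooth function $f$ with $\nabla f(W_t)=g_t$ for all $t<T$. By induction, Algorithm 1 with exact gradients of $f$ follows the prescribed trajectory. Along it, $\|g_t\|\ge\delta$.

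*Step 5. The initial gap.* The implied constants may now also depend on the absolute constants $P_0$ and $c_0$. Choose an absolute constant $C_1$ with $|\langle g_t,H_t\rangle|\le C_1\delta K$.

If $c_0L\eta K\ge C_1\delta$, then $f_t\ge0$ for all $t$. Otherwise $P=\mathcal O(\delta/(L\eta K))$, and (18) gives $f_t\ge-\mathcal O(\delta^2/L)$. In both cases, Lemma 4 yields
$$f(W_0)-\min f=\mathcal O(\delta^2/L)=\mathcal O(c^2\Delta),$$
which is at most $\Delta$ for small $c$. ∎

**Sharpness of the WD range.** The example in Case 1 works for every floor and every $\eta\lambda\le1$. Take $\delta=\min\{2\lambda\Delta/5,\sqrt{L\Delta/2}\}$ and use the bound $\|W_N\|_{\rm op}\le5/(4\lambda)$ from (13). Then $\|g_t\|=\delta$ for all $t$. Therefore a worst-case rate $\mathcal O(\rho)$ from $W_0=0$ forces $\lambda=\mathcal O(\rho/\Delta)$ as $T\to\infty$. This is the order allowed in (2).

## 7 Conclusion

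The normalization floor determines how the worst-case rate of practical Muon depends on the rank and the NS depth. A matched floor gives the optimal rate with an absolute constant, also with WD. With a negligible floor, the best iterate has worst-case rate $\Theta((AK)^{1/4}\rho)$ when $A$ is large and $r\gtrsim A$. For negligible floors, we have not determined the sharp factor when $r\ll A$, or for the average gradient norm.

## Appendix A. Additional related work

**Finite NS iterations.** Wang et al. (2026) and Peng et al. (2026) are the closest works. Both use invariant intervals of the practical quintic, as does our Lemma 1. Peng et al. also give a pointwise descent test with constant of order $\sqrt A$, but they do not convert it into a stopping-time guarantee. The splitting of the momentum error into noise and drift follows Cutkosky and Mehta (2020).

Li and Tsuchiya (2026) use the potential $\Psi$ and the Lipschitz constant $A$ for standard NS. They use a fixed normalization and bounded stochastic gradients, and obtain rank-dependent guarantees. Proposition 1 adapts this potential to Frobenius normalization and to the nonmonotone quintic. Li and Tan (2026) prove last-iterate convergence with diminishing stepsizes and increasing momentum.

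**Spectral clipping.** Jiang et al. (2026), Yukhimchuk et al. (2026) and Liu et al. (2026) design and analyze methods that clip singular values explicitly. Theorem 1 obtains a clipping effect from a parameter already present in Muon.

**Nonconvergence and lower bounds.** Asymmetric noise is a known obstruction for sign methods (Karimireddy et al., 2019). Do et al. (2026) and Li and Tan (2026) give stochastic nonconvergence examples for Muon. Case 2 quantifies this mechanism in terms of $A$ and $\beta$.

Apte (2026) shows that constant WD can prevent convergence to a minimizer. The last paragraph of Section 6 is a quantitative counterpart. The use of interpolation to build hard instances along a trajectory comes from Drori and Shamir (2020). Zhang and Lin (2026) study the complexity of Muon in other matrix geometries under heavy-tailed noise.

## Appendix B. Complete proofs

### Proof of Lemma 1

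Write $s_0=s$ and $s_{j+1}=q(s_j)$, so that $\phi(s)=s_J$ and $\phi'(s)=\prod_{j<J}q'(s_j)$.

**Standard NS.** Differentiation gives $q'(x)=a(1-x^2)^k$ with $a=\prod_{i=1}^k\frac{2i+1}{2i}$. Thus $q$ is increasing, maps $[0,1]$ onto itself, and satisfies $0\le q'\le a$ there. This proves the upper bounds on $\phi$ and $|\phi'|$.

Moreover, $a^2\ge\prod_{i=1}^k(1+1/i)=k+1$. Integrating $q'(x)\ge a(1-kx^2)$ therefore gives
$$q(x)\ge ax\Big(1-\frac{a^2-1}3x^2\Big),\qquad x\in[0,1].\tag{19}$$

**Practical NS.** Inequality (19) again holds, since $4.775/a\le(a^2-1)/3$. The positive critical points of $q$ are $s_-=0.5545\ldots$ and $s_+=1.0501\ldots$. Direct evaluation, as in Wang et al. (2026, Appendix B), gives
$$\bar q:=q(s_-)=1.2023\ldots,\qquad q(s_+)=0.6818\ldots,\qquad q(\bar q)=0.9465\ldots.$$
Hence $I=[0,\bar q]$ is invariant under $q$. On $I$ we have $q(x)\le ax$, because $\bar q^2<4.775/2.0315$. This proves the upper bound on $\phi$.

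The derivative $q'(x)=a-14.325x^2+10.1575x^4$ is a convex function of $x^2$, with minimum greater than $-1.61$. Evaluating at endpoints gives
$$|q'|\le a\ \text{ on }[0,1.18],\qquad|q'|\le2\ \text{ on }[0.34,s_+],\qquad|q'|\le4\ \text{ on }I.$$
If $s_j>1.18$, then $j\ge1$. Moreover $s_{j-1}\in[0.34,s_+]$, because $q(x)\le ax$ on $I$ and $q<0.95$ on $[s_+,\bar q]$. Thus $|q'(s_{j-1})q'(s_j)|\le8<a^2$. These pairs of indices are disjoint, and every other factor has absolute value at most $a$. Hence $|\phi'|\le A$.

Next, $\hat q=\min\{q,\frac23\}$ is nondecreasing on $I$. It is constant on $[s_-,\bar q]$, an interval that contains $\frac23$. Therefore $\hat q(x)=\hat q(\min\{x,\frac23\})$. It follows that $\min\{\phi,\frac23\}$ is the $J$-fold composition of $\hat q$, and is nondecreasing.

**The lower bound for both families.** If $s\le1/A$, then $s_j\le a^{j-J}$, so $\sum_{j<J}s_j^2\le1/(a^2-1)$. By (19),
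$$\phi(s)\ge As\prod_{j<J}\Big(1-\frac{a^2-1}3s_j^2\Big)\ge\frac23As.$$
For $s\ge1/A$, monotonicity of $\min\{\phi,\frac23\}$ gives $\phi(s)\ge\frac23$. This proves (i).

**Matrix bounds.** The first two bounds in (ii) follow by applying (i) to the singular values.

For the third, let $\hat X=\begin{pmatrix}0&X\\X^\top&0\end{pmatrix}$, and define $\hat X'$ in the same way. Since $\phi$ is odd, $\phi(\hat X)$ is the corresponding dilation of $Q(X)$. Let $(\mu_i,e_i)$ and $(\mu_j',e_j')$ be orthonormal eigensystems of $\hat X$ and $\hat X'$. All eigenvalues lie in $[-1,1]$, so
$$\|\phi(\hat X)-\phi(\hat X')\|^2=\sum_{i,j}\big(\phi(\mu_i)-\phi(\mu_j')\big)^2(e_i^\top e_j')^2\le A^2\|\hat X-\hat X'\|^2.$$
Dividing by two completes the proof. ∎

### Proof of Lemma 3

**Expectation.** The $\zeta_t$ are martingale differences, so
$$\mathbb E\|y_{t-1}\|^2\le2L\Delta\beta^{2t}+\frac{\alpha\bar\sigma^2}{1+\beta},\qquad\mathbb E\|x_t\|^2\le\mathbb E\|y_{t-1}\|^2+4\alpha^2\bar\sigma^2.$$
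Using $L\Delta=\alpha T\rho^2$, $\alpha\bar\sigma^2=\rho^2$ and $\alpha\le\frac15$, we obtain
$$\mathbb E\bar Z\le\frac3{1+\beta}+4\alpha\le3.$$
Markov's inequality gives $\mathbb P(Z>12)\le\frac14$.

**Exponential bound.** Put
$$\vartheta=\frac{L\Delta}{R^2},\qquad Y_t=\min\{\|y_{t-1}\|^2,R^2\},\qquad Y_t'=\min\{4\alpha^2\|\zeta_t\|^2,R^2\}.$$
The variables $U_t=1+\|y_t\|^2/R^2$ satisfy
$$\mathbb E_tU_t\le U_{t-1}\Big(1-\frac{(1-\beta^2)\|y_{t-1}\|^2}{R^2+\|y_{t-1}\|^2}+\frac{\alpha^2\bar\sigma^2}{R^2}\Big)\le U_{t-1}\exp\Big(-\frac{(1-\beta^2)Y_t}{2R^2}+\frac\vartheta T\Big).$$
Each $Y_t$ is determined before $G_t$ is drawn. Also $U_{T-1}\ge1$ and $U_{-1}\le1+2\vartheta$. Iterating the conditional expectations therefore gives
$$\mathbb E\exp\Big(\frac{1-\beta^2}{2R^2}\sum_{t<T}Y_t\Big)\le e^{3\vartheta}.$$
Outside an event of probability at most $e^{-\vartheta}$, it follows that
$$\sum_{t<T}Y_t\le\frac{8L\Delta}{1-\beta^2}\le\frac{40}9T\rho^2.$$

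Since $e^z\le1+2z$ on $[0,1]$, we also have $\mathbb E_t\exp(Y_t'/R^2)\le e^{8\vartheta/T}$. Outside another event of probability at most $e^{-\vartheta}$,
$$\sum_{t<T}Y_t'\le9L\Delta\le\frac95T\rho^2.$$

Now $\min\{\|x_t\|,R\}\le\sqrt{Y_t}+\sqrt{Y_t'}$. Outside both events, Minkowski's inequality gives
$$Z\le\big(\sqrt{40/9}+\sqrt{9/5}\big)^2<12.$$
Hence $\mathbb P(Z>12)\le2e^{-\vartheta}$.

If $6K\rho\le\sqrt{L\Delta}$, then $\vartheta\ge\sqrt{L\Delta}/(18K\rho)$, which gives the claim. Otherwise $p_T=\frac14$, and the Markov bound applies. ∎
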